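# SpotCheck: Paying for Redundant Answers in Cost-Aware Prompt Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware prompt assignment, a learner may call several priced models on one prompt. It pays for every call and is rewarded only for the best answer, so an informed policy stops at the first correct answer. We ask whether a *learner* can afford to do the same when the prompt embedding does not determine which models will succeed. In general it cannot. With $K$ models and $K^2\le T\le e^{o(K)}$ prompts, every learner that stops at the first success has worst-case regret $T^{1-o(1)}$, whereas the minimax regret is $(KT)^{2/3+o(1)}$. The latter rate is attained by SpotCheck, which runs a random half of the models on an initial set of prompts, whether or not they are already solved. Our main technical result is the matching lower bound, which holds against fully adaptive learners. We also determine how much redundancy is needed: for horizons up to $2^K$, regret $\mathrm{poly}(K)\,T^{1-\Omega(1)}$ is possible if and only if the learner may buy $\Omega(K)$ correct answers to a single prompt.

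## 1 Introduction

A user of generative AI can choose among many models with very different prices, and can try again when an answer is wrong. Hu, Pick, Leung and Farnia (2025) formalize this as the cost-aware contextual multi-armed bandit (CA-CMAB). The utility of a prompt is the best reward obtained minus the total cost of the calls. Their protocol permits further calls after a success, but such calls can only lower the utility of that prompt. Accordingly, both their oracle and their algorithm, PromptWise, move on at the first correct answer.

Their analysis assumes that the embedding of a prompt determines each model's success probability. Embeddings can be much coarser than that. Their Sudoku experiment, for example, uses a five-dimensional one-hot vector based on the number of blank cells. Two boards with the same embedding can differ in difficulty and in which models solve them. One model's failure then carries information about the others, and the best order of calls depends on how the models' successes overlap.

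Stopping at the first success hides much of this overlap, since the learner never sees two models succeed on the same prompt. This leads to our question: *should a learner ever pay for an answer to a prompt it has already solved, and if so, for how many?*

We answer it in the minimax sense, allowing arbitrary prices, retries and dependence between models. The resulting regret rates, as $K\to\infty$, are as follows.

| Horizon | Stop at the first success | Unrestricted |
|---|---|---|
| $K^2\le T\le e^{o(K)}$ | $T^{1-o(1)}$ | $(KT)^{2/3+o(1)}$ |
| $T\ge e^{\omega(K\ln K)}$ | at most $T^{1/2+o(1)}$ | at most $T^{1/2+o(1)}$ |

The paper makes three contributions:

- We determine the minimax regret up to a factor $T^{o(1)}$ for $K^2\le T\le e^{o(K)}$ (Theorems 1 and 2). In particular, both exponents in $(KT)^{2/3}$ are optimal.
- We show that regret polynomial in $K$ and polynomially sublinear in $T$ requires buying a linear number of correct answers to some prompts, and that any linear allowance suffices (Corollary 2).
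- We show that an upper limit on the horizon is necessary. For a fixed number of models, stopping at the first success permits regret $\widetilde O(\sqrt T)$, uniformly over prices (Proposition 2).

## 2 Related Work

**Cost-aware model selection.** Hu et al. (2025) prove $\widetilde O(\sqrt T)$ regret for a variant of PromptWise when rewards are independent given the context. Belloni, Chen and Wei (2026) learn reservation indices for contextual cascades. Cui et al. (2026) observe that fixed index rules can be suboptimal under shared difficulty. Guo, Wu and Yiu (2026) study worst-case cost when only marginal success rates are known. We study the cost of learning the dependence.

**Schedules and search with correlated outcomes.** For independent outcomes, $\sqrt T$ regret with polynomial dependence on $K$ is known for cascading bandits (Vial et al., 2022) and Pandora's box (Gatmiry et al., 2024). For correlated outcomes, Sayag, Fine and Mansour (2006), Streeter, Golovin and Smith (2007), and Chawla et al. (2020) learn schedules from fully observed instances.

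Occasionally paying for a full observation is an established online technique (Streeter et al., 2007; Streeter and Smith, 2008). Gergatsouli and Tzamos (2022) use it to obtain $\mathrm{poly}(K)\,T^{2/3}$ regret efficiently against a constant multiple of the optimal cost. Our algorithm belongs to this family, but compares with the exact optimum and ignores computation. To our knowledge, neither the optimal joint dependence on $K$ and $T$ nor the threshold on redundant observations was known.

**Lower bounds with dependent arms.** The closest work is by Simchowitz, Jamieson and Recht (2016), who hide a parity among independent arms when queries have a fixed size. Our Theorem 3 adapts their instance to a cap on successes. That instance is easy for a learner who may call every model, so Theorem 2 needs a different construction. Its analysis borrows the pairwise-correlation idea of statistical-query lower bounds (Feldman et al., 2017), but must also handle adaptively chosen full observations.

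**Estimation from erased samples.** We use the smoothed Good–Toulmin weights of Orlitsky, Suresh and Wu (2016). The estimation problem is an instance of lossy population recovery. Its solvability at every constant erasure rate is due to Moitra and Saks (2013), and its sharp sample complexity to Polyanskiy, Suresh and Wu (2017).

## 3 Cost-Aware MAB with Hidden Difficulty

**Interaction protocol.** There are $K$ models with known prices $c_a\in(0,1]$, into which we absorb the cost coefficient $\lambda$ of Hu et al. At each step $t\in[T]$, with $T\ge2$, a prompt arrives. The learner calls models adaptively, with repetitions allowed, and then moves on. It may choose any finite round budget. We first consider prompts that share one embedding; Remark 3 treats several embeddings.

**Assumption 1 (Hidden difficulty).** Prompt $t$ has an unobserved vector $q_t\in[0,1]^K$, drawn independently from an unknown distribution $P$. Given $q_t$, each call to model $a$ succeeds independently with probability $q_{t,a}$.

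When $P$ is a point mass, this is the reward model of Hu et al. for a fixed context. Let $X_t$ be the number of successes at step $t$. The utility of that step is
$$U_t=\mathbb 1[X_t\ge1]-(\text{total price of the calls at step }t).$$

**Schedules and regret.** A *schedule* $\pi=(a_1,\dots,a_h)$, possibly empty, makes these calls in order and stops at the first success. Its *price* is $\sum_i c_{a_i}$. Let $\mathbf n_i\in\mathbb Z_{\ge0}^K$ count the occurrences of each model among its first $i$ entries. Its expected utility is $u(\pi)=1-\ell_F(\pi)$, where
$$F(\mathbf n)=\mathbb E_{q\sim P}\prod_a(1-q_a)^{n_a},\qquad \ell_F(\pi)=\sum_{i=1}^h c_{a_i}F(\mathbf n_{i-1})+F(\mathbf n_h).\tag{1}$$
Define
$$u^\star=\sup_\pi u(\pi)\in[0,1],\qquad \mathrm{Regret}(T)=Tu^\star-\mathbb E\sum_{t=1}^TU_t.$$

**Proposition 1 (Oracle).** *Given the past, the expected utility of any learner at any step is at most $u^\star$. Moreover, for every $\varepsilon\in(0,1)$, some schedule of price at most $D=\ln(1/\varepsilon)+3$ has utility at least $u^\star-\varepsilon$.*

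The proof is in Appendix A.

**Redundancy.** A learner has *cap $m$* if it makes no further call on a prompt after its $m$-th success on that prompt. PromptWise has cap 1. Write
$$\mathfrak R_m(K,T)=\sup_{c}\ \inf_{\text{learners with cap }m}\ \sup_P\ \mathrm{Regret}(T),$$
and write $\mathfrak R(K,T)$ when there is no cap. The benchmark $u^\star$ is the same for all $m$, so a cap affects only the ability to learn. Making no calls shows that $\mathfrak R_m(K,T)\le T$.

## 4 The SpotCheck Algorithm

By (1), it suffices to estimate $F$ uniformly. Note that $F(\mathbf n)$ is the probability that no model $a$ would succeed within its first $n_a$ calls.

**Overview of SpotCheck.** On each initial prompt, the algorithm selects every model independently with probability $\gamma\le1/2$. It runs each selected model regardless of whether the others succeed. It therefore observes a binomial subsample of the models that would have succeeded. To correct for the subsampling, it uses the weights
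$$g(j)=\left(-\frac{1-\gamma}{\gamma}\right)^{j}\Pr(\Lambda\ge j),\qquad \Lambda\sim\mathrm{Poisson}\bigl(2\ln(1/\varepsilon)\bigr).\tag{2}$$

> **Algorithm 1: SpotCheck**
>
> **Require:** horizon $T>K^2$, prices $c$, cap $m$, fraction $\gamma\in(0,1/2]$.
>
> 1. Set $\delta=\gamma/(4-5\gamma)$, $\varepsilon=(K^2/T)^\delta$, $M=\lceil\varepsilon T/K\rceil$ and $D=\ln(1/\varepsilon)+3$.
> 2. For $t=1,\dots,M$:
>    - Draw $B_t\subseteq[K]$, including each model independently with probability $\gamma$.
>    - If $|B_t|\le m$, call each $a\in B_t$ until it succeeds or has been called $\lfloor D/c_a\rfloor$ times. Otherwise make no calls.
>    - Let $Y_{t,a}$ be the attempt on which $a$ succeeded, or $\infty$ if no success of $a$ was observed.
> 3. Set $\widehat F(\mathbf n)=\frac1M\sum_{t\le M}\mathbb 1[|B_t|\le m]\;g\bigl(\#\{a:Y_{t,a}\le n_a\}\bigr)$.
> 4. On all remaining prompts, use a minimizer of $\ell_{\widehat F}$ among schedules of price at most $D$.

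**Theorem 1 (Regret of SpotCheck).** *Let $T>K^2$, $\gamma\in(0,1/2]$ and $m\ge\min\{K,\ \gamma K+\tfrac12\sqrt{K\ln T}\}$. SpotCheck has cap $m$. For all prices and all $P$, it satisfies*
$$\mathrm{Regret}(T)\le C\,K^{2\delta}\,T^{1-\delta}\ln^{3/2}T,\qquad \delta=\frac{\gamma}{4-5\gamma},$$
*where $C$ is an absolute constant. In particular, $\gamma=1/2$ gives*
$$\mathfrak R(K,T)\le C\,(KT)^{2/3}\ln^{3/2}T.$$

The proof is in Appendix B. It needs no lower bound on prices or success probabilities.

## 5 Lower Bounds

**Summary.** SpotCheck explores without adapting and spends about $K$ on each explored prompt. A learner might instead inspect cheap models first, choose informative prompts, and call only a few expensive models on them. We show that this saves at most a subpolynomial factor in the worst case. We then turn to capped learners. All proofs are in Appendix C.

### 5.1 Unrestricted Learners

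**Theorem 2 (Minimax lower bound).** *Let $T\ge K^2$ and $\beta\in(0,1/2]$ satisfy $K\beta^2\ge1600\ln T$. Then*
$$\mathfrak R(K,T)\ \ge\ \frac1{1400}\;T^{-11/\ln(1/\beta)}\left(\frac{\beta^2K^2T^2}{\ln T}\right)^{1/3}-1.$$
*This holds with two distinct prices and deterministic models, that is, with $q_t\in\{0,1\}^K$.*

Taking $\beta=\max\{1/\ln T,\ 40\sqrt{(\ln T)/K}\}$ and using Theorem 1 gives the rate.

**Corollary 1.** *If $K\to\infty$, $T\ge K^2$ and $\ln T=o(K)$, then $\mathfrak R(K,T)=(KT)^{2/3+o(1)}$.*

For $T$ polynomial in $K$, the choice $\beta=e^{-\sqrt{\ln T}}$ matches the upper bound within a factor $e^{O(\sqrt{\ln T})}$.

**Idea of the construction.** Every model breaks even when used alone. One unknown expensive model gains an advantage governed by a parameter $\theta$, but only after an unknown half of the cheap models has failed.

We show that a candidate expensive model cannot even be *tested* without roughly $K/\theta^2$ prompts on which it is called and a redundant success is bought. There are order $K$ candidates, each with constant price. The search therefore costs roughly $K^2/\theta^2$, and giving it up costs roughly $\theta T$. These balance at $(KT)^{2/3}$.

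**Remark 1 (Role of unequal prices).** Suppose the models are deterministic and share one price $c$. Calling all of them incurs regret at most $Kc$, and at most $(K+1)^{D/c}$ schedules have price at most $D$. Doing so on $M$ prompts and then committing gives regret $MKc+\widetilde O(T/\sqrt{cM})$ by Hoeffding's inequality. Optimizing $M$ gives $\widetilde O(K^{1/3}T^{2/3})$. For deterministic models, the second factor $K^{1/3}$ in Theorem 2 is thus caused by price differences.

### 5.2 Learners with Limited Redundancy

**Theorem 3 (Capped learners).** *Let $w=K/(2m+2\log_2(2T))$. If $w\ge2$, then*
$$\mathfrak R_m(K,T)\ge\tfrac18\,T^{\,1-1/\log_2w}-\tfrac14.$$

Thus $\mathfrak R_m(K,T)=T^{1-o(1)}$ whenever $T\to\infty$, $m=o(K)$ and $\ln T=o(K)$. For $m=1$ and $T=K^p$ with $p$ fixed, the regret is $\Omega(2^{-p}T)$. Stopping at the first success therefore forces linear regret at every polynomial horizon.

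**Corollary 2 (Redundancy threshold).** *For a sequence of caps $m(K)\ge1$, the following are equivalent:*

1. *There are constants $C,\delta_0>0$ such that $\mathfrak R_{m(K)}(K,T)\le CK^CT^{1-\delta_0}$ for all $K$ and all $T\le2^K$.*
2. *$\liminf_{K\to\infty}m(K)/K>0$.*

**Remark 2 (Round budgets).** A learner with round budget $\tau_{\max}$ has cap $\tau_{\max}$. The comparator in the proof of Theorem 3 makes only $O(\log T)$ calls. A budget can therefore be ample for executing a good schedule and still far too small for learning it.

**Remark 3 (Several embeddings).** Suppose there are $d$ one-hot embeddings, each with its own $P$ and its own benchmark, and $T>dK^2$. One copy of SpotCheck per embedding, tuned to horizon $\lceil T/d\rceil$, has total regret $\widetilde O(d^{1/3}(KT)^{2/3})$.

Conversely, both lower bounds are proved for explicit priors. Draw the $d$ instances independently from such a prior and draw embeddings uniformly. Each embedding appears at least $\lfloor T/d\rfloor$ times with probability at least $1/2$. Since per-step regret is nonnegative, both bounds hold with horizon $\lfloor T/d\rfloor$ and an additional factor $d/2$.

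### 5.3 Very Long Horizons

The next result shows that the separation eventually disappears.

**Proposition 2.** *There is an absolute constant $C$ such that $\mathfrak R_1(K,T)\le\sqrt T\,\bigl(C\ln(KT)\bigr)^{2K+2}$.*

## 6 Conclusion

Stopping at the first correct answer is optimal for an informed policy, but can prevent learning when prompts have hidden difficulty. For $K^2\le T\le e^{o(K)}$, redundant calls reduce the minimax regret from $T^{1-o(1)}$ to $(KT)^{2/3+o(1)}$. Any polynomial improvement requires buying a linear number of correct answers to some prompts.

These are worst-case results for large model pools. We report no experiments and make no claim about pools of five models. The final step of SpotCheck is an exhaustive search, and the underlying optimization problem contains min-sum set cover.

Several questions remain. For a cap $m=\alpha K$ with small $\alpha$, we place the best saving in the exponent of $T$ between $\Omega(\alpha)$ and $O(1/\ln(1/\alpha))$ at large polynomial horizons. We also leave open the subpolynomial factor in Corollary 1 and the horizons between the two rows of the table.

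## A Proofs in Section 3

**Proof of Proposition 1.** Fix the past and the learner's random bits, which are independent of the new prompt. Deleting all calls after the first success cannot reduce utility. What remains is the schedule that the learner follows while it sees only failures. This proves the first claim.

For the second, take any schedule and replace it by its prefix of smallest loss, $\pi=(a_1,\dots,a_h)$. Put
$$C_i=\sum_{j\le i}c_{a_j},\qquad V_i=\sum_{j>i}c_{a_j}F(\mathbf n_{j-1})+F(\mathbf n_h).$$
Truncating after $i$ calls changes the loss by $F(\mathbf n_i)-V_i$, so $V_i\le F(\mathbf n_i)$. Hence $V_0\le1$ and
$$V_i=V_{i-1}-c_{a_i}F(\mathbf n_{i-1})\le(1-c_{a_i})V_{i-1},$$
which gives $V_i\le e^{-C_i}$.

If $C_h\le D$, keep $\pi$. Otherwise let $i$ be the first index with $C_i\ge\ln(1/\varepsilon)$, and let $j$ be the first with $C_j\ge C_i+1$. Then $C_j\le D$. Since $F$ is nonincreasing,
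$$F(\mathbf n_j)\le(C_j-C_i)F(\mathbf n_j)\le V_i\le\varepsilon.$$
Truncating at $j$ thus loses at most $\varepsilon$. There are finitely many schedules of price at most $D$, and the best of them has utility at least $u^\star-\varepsilon$. ∎

## B Proofs in Section 4

### B.1 Regret of SpotCheck

**Proof of Theorem 1.** Each selected model succeeds at most once per prompt, so the cap is respected. Let $G=\varepsilon^{4-2/\gamma}$ be the bound on $|g|$ from Lemma 1 below. The choice of $\varepsilon$ gives
$$G^2/\varepsilon^2=\varepsilon^{\,1-1/\delta}=\varepsilon T/K^2.$$
Consequently $G\le\varepsilon\sqrt T$ and $1\le KG^2/\varepsilon^2\le M\le2\varepsilon T/K$. Also $M\le T$. Below, $\mathbf n$ ranges over count vectors with $c_an_a\le D$ for all $a$.

**Bias.** Draw in advance the outcomes of all possible calls on a prompt. Let $N$ be the number of models $a\in[K]$ whose first $n_a$ outcomes contain a success, so that $\Pr(N=0)=F(\mathbf n)$. Given the outcomes, the number of these models in $B_t$ is $\mathrm{Bin}(N,\gamma)$.

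The condition on $m$ and Hoeffding's inequality give $\Pr(|B_t|>m)\le T^{-1/2}$. By Lemma 1,
$$|\mathbb E\widehat F(\mathbf n)-F(\mathbf n)|\le\varepsilon+GT^{-1/2}\le2\varepsilon.$$

**Uniform deviation.** For fixed data, varying $n_a$ produces at most $M+1$ patterns $(\mathbb 1[Y_{t,a}\le n_a])_{t\le M}$. The vector of summands in $\widehat F(\mathbf n)$ therefore takes at most $(M+1)^K$ values in $[-G,G]^M$. Symmetrization and Massart's finite-class lemma yield
$$\mathbb E\sup_{\mathbf n}|\widehat F(\mathbf n)-\mathbb E\widehat F(\mathbf n)|\le2G\sqrt{\frac{2\ln(2(M+1)^K)}{M}}\le2\varepsilon\sqrt{2\ln(2T+2)}.$$

**Putting everything together.** Let $\Delta=\sup_{\mathbf n}|\widehat F(\mathbf n)-F(\mathbf n)|$. By (1), every schedule of price at most $D$ satisfies $|\ell_{\widehat F}-\ell_F|\le(D+1)\Delta$. Each exploration step has regret at most $1+KD$. Proposition 1 now gives
$$\mathrm{Regret}(T)\le M(1+KD)+T\bigl(\varepsilon+2(D+1)\,\mathbb E\Delta\bigr)=O(\varepsilon T\ln^{3/2}T).\qquad∎$$

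### B.2 Auxiliary Lemma

**Lemma 1.** *The weights (2) satisfy $|g|\le\varepsilon^{4-2/\gamma}$. For every integer $N\ge0$,*
$$\bigl|\mathbb E\,g(\mathrm{Bin}(N,\gamma))-\mathbb 1[N=0]\bigr|\le\varepsilon.$$

*Proof.* Let $\rho=(1-\gamma)/\gamma\ge1$ and $\nu=2\ln(1/\varepsilon)$. Then $|g(j)|\le\mathbb E\rho^\Lambda=e^{\nu(\rho-1)}=\varepsilon^{4-2/\gamma}$.

The case $N=0$ holds because $g(0)=1$. For $N\ge1$, the expectation equals
$$(1-\gamma)^N\,\mathbb E\sum_{j\le\Lambda}(-1)^j\binom Nj=(1-\gamma)^N\,\mathbb E\left[(-1)^\Lambda\binom{N-1}{\Lambda}\right]=(1-\gamma)^Ne^{-\nu}\,\mathrm{Lag}_{N-1}(\nu).$$
Here $\mathrm{Lag}_k(\nu)=\sum_l\binom kl(-\nu)^l/l!$ is the Laguerre polynomial. The classical bound $|\mathrm{Lag}_k(\nu)|\le e^{\nu/2}$ for $\nu\ge0$ (Szegő, 1975, §7.21) finishes the proof. ∎

## C Proofs in Section 5

### C.1 The Break-Even Instance

Both lower bounds use deterministic models, and we write $Z_t=q_t\in\{0,1\}^K$. A repeated call can be simulated for free, so we assume that no model is called twice on a prompt. We bound the regret averaged over a fixed prior, so we may also assume that the learner is deterministic.

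Let $P_0$ have independent coordinates with $P_0(Z_a=1)=c_a$. Write $\mathbb P_0$ and $\mathbb E_0$ for the resulting probability and expectation. Given the past, each call succeeds with probability equal to its price. The expected cost of step $t$ is therefore $\mathbb E_0X_t$, and
$$\mathbb E_0U_t=-\mathbb E_0(X_t-1)_+.\tag{3}$$
The optimal utility under $P_0$ is thus zero. The regret under $P_0$ is the expected number of redundant successes,
$$R_0=\sum_t\mathbb E_0(X_t-1)_+.$$

### C.2 Proof of Theorem 2

**Parameters.** The hypotheses imply $K>4000$ and $\ln T>16$. Set
$$r=\left\lceil\frac{6\ln T}{\ln(1/\beta)}\right\rceil,\qquad n=\left\lfloor\frac K{4r}\right\rfloor,\qquad \theta=\frac1{32}\left(\frac{\beta^2K^2}{T\ln T}\right)^{1/3},\qquad N=\left\lfloor\frac{K\beta^2}{1024\,\theta^2}\right\rfloor.$$
Since $T^{-1/4}\le\beta\le1/2$, we have $2\le r\le10\ln T$. Both floors have arguments at least 1. It follows that
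$$\beta^r\le T^{-6},\quad nr\ge\frac K8,\quad n\beta^2\ge20,\quad \frac1T\le\theta\le\frac1{32},\quad N\ge\frac{K\beta^2}{2048\,\theta^2}.\tag{4}$$

**Instances.** There are $2nr$ *cheap* models $(j,i,s)\in[r]\times[n]\times\{\pm1\}$, each of price $p=1/(2n)$. Those with first coordinate $j$ form *block $j$*. The remaining $k\ge K/2$ models are *expensive* and have price $1/2$.

Define $v_j(Z)=se_i\in\mathbb R^n$ if $(j,i,s)$ is the only model in block $j$ with outcome 1. If the block does not contain exactly one such model, set $v_j(Z)=0$. For an expensive model $b$ and $\sigma=(\sigma_1,\dots,\sigma_r)\in(\{\pm1\}^n)^r$, put
$$\phi_{b,\sigma}(Z)=(2Z_b-1)\prod_{j=1}^r\langle\sigma_j,v_j(Z)\rangle,\qquad P_{b,\sigma}=(1+\theta\phi_{b,\sigma})P_0.$$
This is a distribution because $|\phi_{b,\sigma}|\le1$ and $\mathbb E_0\phi_{b,\sigma}=0$. Our prior chooses $P_0$ with probability $1/2$, and otherwise chooses $(b,\sigma)$ uniformly.

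**Value of the planted schedule.** The instances $P_{b,\sigma}$ differ only by relabeling models of equal price, so they share an optimal value $u_1^\star$.

Consider the schedule that calls all the models $(j,i,-\sigma_{ji})$ and then $b$. Its utility $U$ is the sum of $Z_a-c_a$ over the calls reached, and $\mathbb E_0U=0$. Only the last call contributes to $\mathbb E_0[\phi_{b,\sigma}U]$, because the other terms are independent of $Z_b$. On reaching that call, a block contributes only if its unique success is one of the $n$ models $(j,i,\sigma_{ji})$. Hence
$$u_1^\star\ge\frac\theta2\bigl(np(1-p)^{2n-1}\bigr)^r\ge\frac\theta2(2e)^{-r}.\tag{5}$$

**Testing one expensive model.** Call a step a *$b$-audit* if $b$ is called and at least two successes are observed.

**Lemma 2.** *Fix $b$, and suppose a deterministic learner always makes at most $N$ $b$-audits. Let $\overline{\mathbb P}_b$ be the law of its history under $P_{b,\sigma}$, averaged over uniform $\sigma$. Then $\|\overline{\mathbb P}_b-\mathbb P_0\|_1\le4T^{-2}$.*

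*Proof.* We drop the subscript $b$ from $\phi$. Let $\mathcal F_t$ be the observed history through step $t$, and set
$$\psi_t(\sigma)=\mathbb E_0[\phi_\sigma(Z_t)\mid\mathcal F_t].$$
Then $|\psi_t|\le1$ and $\mathbb E_0[\psi_t\mid\mathcal F_{t-1}]=0$. A given history occurs exactly when each $Z_s$ lies in the subcube specified by its observed coordinates. The likelihood ratio on $\mathcal F_t$ is therefore
$$L_t(\sigma)=\prod_{s\le t}(1+\theta\psi_s(\sigma)).$$
We must bound $\mathbb E_0|\mathbb E_\sigma L_T-1|$. Let $\mathbb Q$ be the product of $\mathbb P_0$ and the uniform law of $\sigma$, and let $\eta=e^{-K\beta^2/128}$.

*Step 1: other steps carry almost no information.* Conditioning $P_0$ on a subcube preserves independence. Thus
$$\psi_t(\sigma)=\mathbb 1[b\text{ is called}]\,(2Z_{t,b}-1)\prod_j\langle\sigma_j,\bar v_{t,j}\rangle,\qquad \bar v_{t,j}=\mathbb E_0[v_j(Z_t)\mid\mathcal F_t].$$
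Every factor has absolute value at most 1. If no success was observed in block $j$, each coordinate of $\bar v_{t,j}$ is a difference of two probabilities in $[0,p]$. In that case $\|\bar v_{t,j}\|_2^2\le1/n$.

At a step that is not a $b$-audit, either $\psi_t=0$ or at least $r-1$ blocks have no observed success. Under $\mathbb Q$, the history is independent of $\sigma$. By Lemma 3 below and a union bound, all such steps satisfy $|\psi_t|\le\beta^{r-1}$, except with probability $T\eta$. When they do,
$$\sum_{t\le T}\psi_t^2\le N+T\beta^{2r-2}\le N+1.$$
Let $\tau=\tau(\sigma)$ be the first $t$ with $\sum_{s\le t}\psi_s^2>N+1$, or $\infty$ if there is none. We have shown that $\mathbb Q(\tau\le T)\le T\eta$.

*Step 2: the stopped likelihood ratio.* Put $\widetilde L_t=L_{t\wedge\tau}$. For $|x|\le1/4$, we have $(1+x)^2\le(1+2x)e^{2x^2}$. The product $\prod_{s\le t\wedge\tau}(1+2\theta\psi_s)$ is a nonnegative martingale with mean 1, and $\sum_{s\le t\wedge\tau}\psi_s^2\le N+2$. Therefore, for every $\sigma$,
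$$\mathbb E_0\widetilde L_t^2\le e^{2\theta^2(N+2)}\le\Gamma:=e^{K\beta^2/256}.$$
The hypothesis on $K\beta^2$ gives $\Gamma\eta\le T^{-6}$. By optional stopping and Cauchy–Schwarz,
$$\mathbb E_{\mathbb Q}|L_T-\widetilde L_T|\le2\,\mathbb E_{\mathbb Q}\bigl[\widetilde L_T\mathbb 1[\tau\le T]\bigr]\le2\sqrt{\Gamma T\eta}\le2T^{-2}.\tag{6}$$

*Step 3: the mixture barely moves, even at audits.* A direct calculation gives
$$\mathbb E_0[\phi_\sigma\phi_{\sigma'}]=\prod_{j=1}^r(1-p)^{2n-1}\frac{\langle\sigma_j,\sigma_j'\rangle}{n}.$$
For each $\sigma$, Lemma 3 shows that this exceeds $\beta^r$ in absolute value for at most an $\eta$ fraction of the $\sigma'$. Let $f\ge0$ be any function of $\sigma$. Applying $2f(\sigma)f(\sigma')\le f(\sigma)^2+f(\sigma')^2$ to the exceptional pairs gives
$$\mathbb E_{Z\sim P_0}\bigl(\mathbb E_\sigma[f(\sigma)\phi_\sigma(Z)]\bigr)^2\le\beta^r(\mathbb E_\sigma f)^2+\eta\,\mathbb E_\sigma f^2.\tag{7}$$

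Take $f_t(\sigma)=\widetilde L_{t-1}(\sigma)\mathbb 1[\tau(\sigma)\ge t]$. This function is $\mathcal F_{t-1}$-measurable, hence independent of $Z_t$, and
$$\mathbb E_\sigma[\widetilde L_t-\widetilde L_{t-1}]=\theta\,\mathbb E_0\Bigl[\mathbb E_\sigma[f_t(\sigma)\phi_\sigma(Z_t)]\Bigm|\mathcal F_t\Bigr].$$
Jensen's inequality and (7), applied conditionally on $\mathcal F_{t-1}$, yield
$$\mathbb E_0\bigl|\mathbb E_\sigma[\widetilde L_t-\widetilde L_{t-1}]\bigr|\le\beta^{r/2}\,\mathbb E_{\mathbb Q}f_t+\sqrt{\eta\,\mathbb E_{\mathbb Q}f_t^2}\le\beta^{r/2}+\sqrt{\eta\Gamma}\le2T^{-3}.$$
Summing over $t$ and adding (6) proves the lemma. ∎

**Cost of testing all expensive models.** Return to an arbitrary deterministic learner, and let $N_b$ be its number of $b$-audits. At step $t$, let $H_t$ count the expensive calls made while no success has yet been observed. Let $H_t'$ count the other expensive calls. With $\kappa=\lceil\log_2T\rceil$,
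$$\sum_bN_b\le\sum_t\bigl(\kappa\,\mathbb 1[X_t\ge2]+(H_t-\kappa)_++H_t'\bigr).$$
Under $\mathbb P_0$, each expensive call is a fair coin. Thus $\mathbb P_0(H_t>h)\le2^{-h}$ for integers $h\ge0$, which gives $\mathbb E_0(H_t-\kappa)_+\le2/T$. Every success among the $H_t'$ later calls is redundant, so $\mathbb E_0H_t'\le2\,\mathbb E_0(X_t-1)_+$. Therefore
$$\sum_b\mathbb E_0N_b\le(\kappa+2)R_0+2.\tag{8}$$

**Putting everything together.** Regret is nonnegative on every instance. If $R_0>\theta T$, the regret under our prior exceeds $\theta T/2$, which is more than claimed.

Suppose instead that $R_0\le\theta T$. Since $\theta T\ge1$ and $\kappa+4\le2\ln T$, Markov's inequality, (4) and (8) give
$$\frac1k\sum_b\mathbb P_0(N_b\ge N)\le\frac{2\theta T\ln T}{kN}\le\frac{8192\,\theta^3T\ln T}{K^2\beta^2}=\frac14.\tag{9}$$

For each $b$, consider the learner that copies the given one through its $N$-th $b$-audit and makes no calls afterwards. Let $W^b$ be its total utility, and let $W$ be that of the original learner. The event $\{N_b\ge N\}$ is the same for both. Under $P_{b,\sigma}$, Proposition 1 gives
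$$\mathbb EW\le\mathbb EW^b+Tu_1^\star\Pr(N_b\ge N).$$
Lemma 2 applies to the modified learner. Also, $|W^b|\le KT$, and $\mathbb E_0W^b\le0$ by (3). Averaging over $\sigma$ therefore bounds $\mathbb EW$ by
$$\frac{4K}T+Tu_1^\star\bigl(\mathbb P_0(N_b\ge N)+4T^{-2}\bigr).$$
By (9), the regret averaged over $(b,\sigma)$ is at least $Tu_1^\star/2-1$. By (5), the regret under our prior is at least $\theta T(2e)^{-r}/8-1$. Finally,
$$(2e)^{-r}\ge(2e)^{-1}\,T^{-11/\ln(1/\beta)}$$
and $512e<1400$, which proves the theorem. ∎

### C.3 Proof of Theorem 3

**Instances.** Give every model price $1/2$, and let $r=\lceil\log_2(2T)/\log_2w\rceil$. Then $r-1\le\log_2(2T)$ and $r\le K$. Choose $J$ uniformly among the $r$-subsets of $[K]$. Let $P_J$ be $P_0$ conditioned on $\sum_{a\in J}Z_a$ being odd.

When the models of $J$ are called in order, the first $r-1$ calls break even. The last is reached with probability $2^{1-r}$ and then succeeds surely. Hence $u^\star\ge2^{-r}$.

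**The learner rarely calls all of $J$.** Let $Q_t$ be the set of models called at step $t$. Under $\mathbb P_0$, its size is stochastically dominated by the number $V$ of fair tosses needed to obtain $m$ heads. This negative binomial variable satisfies
$$\mathbb E[V(V+1)\cdots(V+r-1)]=2^r\,m(m+1)\cdots(m+r-1).$$
For $J$ independent of the history, it follows that
$$\mathbb E_J\,\mathbb P_0(J\subseteq Q_t)\le\mathbb E_0(|Q_t|/K)^r\le\left(\frac{2(m+r-1)}K\right)^r\le w^{-r}\le\frac1{2T}.\tag{10}$$

**Putting everything together.** Under $P_J$, each call is a fair coin given the past, unless it completes $J$ on the current prompt. The processes under $P_J$ and $P_0$ can thus be coupled to agree until the outcome of the first such call.

Let $A_t$ be the event that $J\not\subseteq Q_s$ for all $s<t$. It has the same probability under both instances. Since $U_t\le\sum_{a\in Q_t}(Z_{t,a}-1/2)$, the expectation of $\mathbb 1_{A_t}U_t$ under $P_J$ is at most $\frac12\mathbb P_0(J\subseteq Q_t)$. Conditional regret is nonnegative outside $A_t$, so the regret under $P_J$ is at least
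$$\sum_t\Bigl(2^{-r}\,\mathbb P_0(A_t)-\tfrac12\,\mathbb P_0(J\subseteq Q_t)\Bigr).$$
By (10), its average over $J$ is at least $2^{-r-1}T-1/4$. The bound $2^{-r}\ge\frac14T^{-1/\log_2w}$ finishes the proof. ∎

### C.4 Proof of Corollary 2

Suppose $m(K)/K\to0$ along a subsequence. Given $C$ and $\delta_0$, take $T=K^p$ with a fixed integer $p>2C/\delta_0$. Theorem 3 gives regret $T^{1-o(1)}$ along this subsequence. Statement 1 would give regret at most $CT^{1-\delta_0/2}$, a contradiction.

Conversely, statement 2 provides $\alpha\in(0,1]$ with $m(K)\ge\alpha K$ for all $K$. Set $\gamma=\alpha/2$, $\delta=\gamma/(4-5\gamma)$ and $T_0=\lfloor e^{\alpha^2K}\rfloor$. For $T\le T_0$, Theorem 1 gives regret $O(K^3T^{1-\delta})$; for $T\le K^2$ this bound is trivial.

For $T_0<T\le2^K$, restart every $T_0$ steps. Since $T_0\ge T^{\alpha^2}/2$, the regret is
$$O\bigl(K^3\,T\,T_0^{-\delta}\bigr)=O\bigl(K^3T^{1-\alpha^2\delta}\bigr).\qquad∎$$

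### C.5 Proof of Proposition 2

We use Proposition 5.1 of Lattimore, Szepesvári and Weisz (2020). Consider a stochastic bandit with $k$ actions and 1-subgaussian noise, whose means are uniformly within $\xi$ of a linear function of known $d_0$-dimensional features. It admits an algorithm with regret
$$O\bigl(\sqrt{d_0T\ln(kT)}+\xi T\sqrt{d_0}\ln T\bigr).$$

**Restricting the schedules.** Let $\varepsilon=T^{-2}$ and $D=\ln(1/\varepsilon)+3$. Consider schedules that begin with $\lfloor\varepsilon/(Kc_a)\rfloor$ calls to each model $a$ and continue with a schedule of price at most $D$. The prefix costs at most $\varepsilon$ and can only reduce later failure probabilities. By Proposition 1, the best such schedule is $2\varepsilon$-optimal.

After the prefix, every nonzero count $n_a$ lies in $[\varepsilon/(2Kc_a),\,(D+1)/c_a]$. This range meets $O(\ln(KT))$ dyadic intervals.

**Linear features.** For $q_a<1$, write $1-q_a=e^{-z}$. If $2^{j-1}<n_a\le2^j$, then
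$$(1-q_a)^{n_a}=\sum_{l\ge0}\frac{e^{-z2^j}(z2^j)^l}{l!}\,(1-n_a2^{-j})^l.$$
For $q_a=1$, take all coefficients to be zero. Give $n_a=0$ a separate constant feature.

Keeping the first $L=\lceil\log_2(K(D+1)/\varepsilon)\rceil$ terms leaves a value in $[0,1]$ with error at most $2^{-L}$. Multiply these expansions over $a$, take expectations, and substitute into (1), omitting the cost of the prefix. We obtain
$$|\ell_F(\pi)-\langle x_\pi,\vartheta_P\rangle|\le2\varepsilon,$$
with known $x_\pi\in[0,D+1]^{d_0}$, unknown $\vartheta_P\in[0,1]^{d_0}$ and $d_0\le(C'\ln(KT))^{2K}$.

**Putting everything together.** If $d_0\ge T$, the claim is trivial. Otherwise divide the feature space into cubes of side $\varepsilon/d_0$, and keep one schedule from each occupied cube. This loses $O(\varepsilon)$ in utility and leaves $k$ schedules with $\ln k=O(d_0\ln T)$.

Realized utilities lie in $[-D-1,1]$. After rescaling, the cited result gives regret $O(Dd_0\sqrt{T\ln T})$. Every action is a schedule, so the learner has cap 1. ∎

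### C.6 Auxiliary Lemma

**Lemma 3.** *Use the parameters of Appendix C.2. Let $s\in\{r-1,r\}$, and let $z_1,\dots,z_s\in\mathbb R^n$ satisfy $\|z_j\|_2^2\le1/n$. For independent uniform $\sigma_j\in\{\pm1\}^n$,*
$$\Pr\Bigl(\prod_{j\le s}|\langle\sigma_j,z_j\rangle|>\beta^s\Bigr)\le e^{-K\beta^2/128}.$$

*Proof.* Put $y_j=\langle\sigma_j,z_j\rangle$, so that $\mathbb Ee^{xy_j}\le e^{x^2/(2n)}$ for all real $x$. For an independent standard normal variable $\zeta$,
$$\mathbb Ee^{ny_j^2/4}=\mathbb Ee^{\zeta y_j\sqrt{n/2}}\le\mathbb Ee^{\zeta^2/4}=\sqrt2.$$
By the AM–GM inequality, the event in the lemma implies $\sum_jy_j^2>s\beta^2$. Markov's inequality and $n\beta^2\ge20$ bound its probability by
$$\bigl(\sqrt2\,e^{-n\beta^2/4}\bigr)^s\le e^{-sn\beta^2/8}.$$
Finally, $sn\ge nr/2\ge K/16$ by (4). ∎
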